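# Matching Greedy Grouping without the Minimality Attack: Binary ℓ-Diversity on a Cyclic Order in the Random-Worlds Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anonymization algorithm that keeps its groups small can reveal where the sensitive values lie, through the groups it fails to split. Cormode, Li, Li and Srivastava [4] showed that against their Greedy Grouping algorithm, this "minimality attack" can raise an attacker's belief from $1/\ell$ to nearly $e/\ell$. Their remedies change the kind of groups that get published. We ask whether that is necessary. Can another algorithm produce the *same distribution of published tables* and give the attack no advantage?

We show that it can, for binary ℓ-diversity in the random-worlds model, provided that both algorithms let one group wrap around from the end of the sort order to its start. We give a randomized algorithm, running in linear time after sorting, such that (a) its output has exactly the distribution of Greedy Grouping's, (b) an attacker who knows the algorithm believes each tuple to be sensitive with exactly the frequency published for its group, so at most $1/\ell$, and (c) every range count along the sort order is answered with no larger mean squared error. The proviso is needed: without wrap-around, Greedy Grouping is the only algorithm with its output distribution.

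## 1. INTRODUCTION

A common way to share a table about individuals is to divide its tuples into groups and disclose only how many members of each group have the sensitive value. Under ℓ-diversity [8] that fraction is at most $1/\ell$, which is meant to bound an attacker's belief about any one person. An attacker who knows the algorithm can do better, because a large group is evidence that smaller groups would have failed. This is the minimality attack [12, 15].

Cormode, Li, Li and Srivastava [4] measured the attack on a natural algorithm. Greedy Grouping (GG) sorts the table and closes each group as soon as it is ℓ-diverse. In any group of more than $\ell$ tuples, the attacker's belief about the first tuples then lies between $2/\ell$ and $e/\ell$.

The same work considers three defenses for sorted data:

- Running GG with parameter $e\ell$ requires a table that is $e$ times more diverse.
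- Symmetric Grouping has the bound $1/(\ell-\frac23)$, but formed larger groups in their experiments.
- Randomized Greedy Grouping (RGG) merges groups voluntarily, with no worst-case guarantee below $e/\ell$.

The transparent algorithms of Xiao, Tao and Koudas [14] reach $1/\ell$, but do so by restricting which groups may be formed.

All of this suggests that the factor $e$ is the price of groups as small as GG's. We test that suggestion by requiring a replacement for GG to reproduce the joint distribution of everything it publishes, including every boundary and every count. Such a replacement would tie with GG on every utility measure computed from the published table.

We show that a replacement exists and that it removes the attack on individual tuples exactly. To our knowledge, no earlier algorithm with belief at most $1/\ell$ has been shown to match GG's group sizes, let alone its full output distribution.

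**Contributions and Organization.** Section 2 describes the model. It is the binary model of [4], except that GG's unfinished last group is completed by wrapping around instead of being discarded.

We introduce Two-way Grouping (TG), which picks a random sensitive tuple, grows a set greedily in both directions from it, sets it aside, and repeats (Section 3).

We prove that knowing TG does not change the attacker's belief about any tuple, under any prior that treats the members of that tuple's group alike. Under random worlds, TG has the same output distribution as GG with wrap-around, and no larger mean squared error on any range count. A variant whose groups need not be contiguous is equally safe, although none of its groups can be split along the sort order (Section 4).

We then show three limits. Wrap-around cannot be dropped. Rules like RGG must pay for privacy with larger groups. No algorithm with this output distribution can also hide all correlations between tuples (Section 5).

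## 2. GREEDY GROUPING AND MINIMALITY

### 2.1 Tables and Releases

Fix an integer $\ell\ge2$. As in [4], the tuples are sorted by their quasi-identifiers and divided into *buckets* $b_1,\dots,b_n$ of exactly $\ell$ tuples. Each tuple is positive (sensitive) or negative, so a table is a vector $x\in\{0,1\}^{n\ell}$. A bucket is *empty* if it has no positives.

Write $f(G)$ for the fraction of positives in a group $G$. The group is *ℓ-diverse* if it has at least $\ell$ tuples and $f(G)\le1/\ell$. We assume that the number $K$ of positives is at most $n$, since otherwise no ℓ-diverse partition exists.

We let $b_1$ follow $b_n$. An *arc* is a list of between 1 and $n$ cyclically consecutive buckets. A *release* $\mathcal D$ is a partition of the cycle into arcs, together with the number of positives in each. The boundaries between its arcs are its *cuts*. If there is only one arc, we let the attacker see where it starts.

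DEFINITION 1 (WORDS). *A* word *of length $m$ is an assignment of values to the $m\ell$ tuples of a list of $m$ buckets. Let $k_t$ be the number of positives in its $t$-th bucket, and put*
$$S_0=0,\qquad S_t=\sum_{i\le t}(k_i-1).$$
*The* excess *of the word is $S_m$. The word is*

- tight *if $S_m=0$;*
- prime *if it is tight and $S_t\ne0$ for $0<t<m$;*
- greedy *if it is tight and $S_t>0$ for $0<t<m$.*

*There are $\pi_m$ prime words and $\beta_m$ greedy words of length $m\ge1$.*

We will often use the fact that $S_t$ falls by at most one per step.

### 2.2 Greedy Grouping

GG starts at $b_1$, adds buckets to the current group until it is ℓ-diverse, and then starts a new group. Each completed group is a single empty bucket or a greedy word. The last group may be unfinished, and [4] discards it.

In *cyclic GG* (CGG), that last group instead continues through $b_1,b_2,\dots$ until it is ℓ-diverse, absorbing the groups it passes. All other groups are those of GG.

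CLAIM 2. *CGG outputs the unique release in which every group is a single empty bucket or a greedy word.*

Proofs are in the Appendix.

### 2.3 Minimality Attacks

The attacker knows the sort order, the algorithm and the release, but not the algorithm's random choices. A prior on tables is *symmetric on $G$* if it is unchanged by permuting the tuples of $G$. A *random-worlds* prior is symmetric on the whole table, so it is uniform once $K$ is given.

If the prior is symmetric on $G$, an attacker who conditions only on the published counts has belief $f(G)$ about each tuple of $G$. The attack succeeds when knowledge of the algorithm raises this belief.

Let $\gamma_m$ be the mean of $k_1$ over greedy words of length $m$. Then $\gamma_1=1$, and the proof of Theorem 6 in [4] shows that for $m\ge2$,
$$\gamma_m=\prod_{j=1}^{\ell-1}\Bigl(1+\frac{m-1}{m\ell-m-j}\Bigr)<e. \tag{1}$$
The fraction in the $j$-th factor is the reciprocal of $\ell-1+\frac{\ell-1-j}{m-1}$. Hence
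$$1=\gamma_1<2=\gamma_2\le\gamma_3\le\cdots. \tag{2}$$

By Claim 2, under random worlds a tight group of CGG holds a uniformly random greedy word. If it has $m$ buckets, the belief about its first bucket is $\gamma_m/\ell$. Wrap-around alone therefore gives no protection.

## 3. TWO-WAY GROUPING

### 3.1 Prime Words

A tight group can be cut into an ℓ-diverse prefix and an ℓ-diverse suffix exactly when it is not prime. One might expect the news that a group cannot be cut to implicate some of its tuples. It does not.

LEMMA 3. *In a uniformly random prime word of any given length, every tuple is positive with probability exactly $1/\ell$.*

So GG leaks because it uses only some of the prime words, namely those that start with a nonempty bucket. Choosing the scan direction by a secret coin adds their mirror images, but that is not enough (Appendix B). We need a rule that reaches all prime words equally often.

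Take a positive tuple as a *seed*. Suppose its bucket $b$ has $a$ positives before the seed and $a'$ after it. The *right arm* is the shortest run of buckets following $b$ with excess $-a'$. The *left arm* is the shortest run preceding $b$ with excess $-a$. An arm has no buckets when its target is zero. The seed *grows* the word formed by the left arm, $b$, and the right arm.

LEMMA 4. *A prime word is grown by exactly one of its positive tuples. A word that is not prime is grown by none.*

### 3.2 Formal Definition of Two-way Grouping

TG applies this rule repeatedly (Figure 1). Each grown list of buckets, called a *core*, is set aside, and later arms skip over it. The *span* of a core is the arc from its first bucket to its last, including any buckets that were skipped.

```
Input: a sorted table of n buckets with at most n positives
Output: a partition of the cycle into ℓ-diverse arcs
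1. Mark all buckets live. Put a cut at each of the n boundaries.
2. while some live bucket contains a positive
3.     Pick a seed uniformly among the positives in live buckets.
4.     Find its right and left arms in the cycle of live buckets.
5.     Let A be the left arm, the seed's bucket and the right arm.
6.     Mark the buckets of A dead.
7.     Delete every cut in the interior of the span of A.
8. Release the arcs between the remaining cuts, with their counts.
```

Figure 1: Two-way Grouping with binary ℓ-diversity

CLAIM 5. *The two arms always exist and are disjoint. Every group released by TG is tight or is a single empty bucket. TG runs in time $O(n\ell)$ after sorting.*

TG neither changes a sensitive value nor suppresses a tuple, and it accepts every table with $K\le n$.

## 4. ANALYSIS OF TWO-WAY GROUPING

### 4.1 Privacy

THEOREM 6. *Let $\mathcal D$ be a release of TG that has positive probability, and let $G$ be one of its groups. If the prior is symmetric on $G$, then for every tuple $i\in G$,*
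$$\Pr[x_i=1\mid \text{TG outputs }\mathcal D]=f(G)\le1/\ell .$$
*This remains true if the attacker also learns all the cores, the order in which they were formed, and every value outside $G$.*

In particular, the prior may give different rates to different regions of the table, as long as it does not distinguish between members of $G$.

Since the cores are safe to reveal, we may publish them as the groups.

COROLLARY 7. *Publish the cores and the remaining empty buckets as separate groups. This refines TG's partition, and no group can be cut into an ℓ-diverse prefix and an ℓ-diverse suffix. If the prior is symmetric on such a group $G$, the belief about each of its tuples is exactly $f(G)$.*

Thus an algorithm can be minimal with respect to cuts along the order and still be immune to the minimality attack. These finer groups may have gaps, so we return to the arcs of Figure 1.

### 4.2 Distribution of the Release

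THEOREM 8. *Under any random-worlds prior, TG and CGG have the same distribution of releases. Specifically, let $\mathcal D$ consist of single empty buckets and tight groups of $m_1,\dots,m_r$ buckets, with $\sum_i m_i=K$. Given $K$, each algorithm outputs $\mathcal D$ with probability*
$$\binom{n\ell}{K}^{-1}\prod_{i=1}^r\beta_{m_i}. \tag{3}$$

The number of groups, the largest group and the widths of the generalized quasi-identifiers therefore have the same distribution under both algorithms. Under random worlds, no test applied to the release can tell which algorithm was used. Yet the same release justifies a belief of $\gamma_m/\ell$ under one and only $1/\ell$ under the other.

### 4.3 Aggregate Query Answering

Query accuracy depends on the release and the hidden table together, so Theorem 8 does not settle it. A *range* $Q$ is a set of tuples that are consecutive in the sort order. It need not consist of whole buckets. Its true count and the usual estimate are
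$$Y=\sum_{i\in Q}x_i,\qquad \hat Y=\sum_G|Q\cap G|\,f(G).$$

THEOREM 9. *Under any random-worlds prior and for every range $Q$,*
$$\mathsf E_{\rm TG}\bigl[(Y-\hat Y)^2\bigr]\le \mathsf E_{\rm CGG}\bigl[(Y-\hat Y)^2\bigr].$$

Theorems 8 and 9 average over tables. On a fixed table the algorithms generally form different groups, and we have a weaker comparison.

For a bucket boundary $c$, let $D(c)$ be the excess between the start of the current group and $c$, with $D(c)=0$ at cuts. The range from $c$ to $c'$ has error $Y-\hat Y=D(c')-D(c)$.

CLAIM 10. *On every table, in every run and at every boundary $c$, TG's value of $D(c)$ lies between the values given by CGG run backward and CGG run forward.*

## 5. LIMITS

First, the freedom to wrap around is essential. A publisher who wants only ordinary intervals can withhold the one wrapped group, but cannot reproduce the original GG's output distribution in any new way.

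CLAIM 11. *Fix $K$ and the uniform prior. Suppose an algorithm divides a prefix of $b_1,\dots,b_n$ into consecutive ℓ-diverse groups of whole buckets and withholds the rest. If its cuts have the same distribution as GG's, then it agrees with GG, with probability one, on every table with $K$ positives.*

Second, merging groups voluntarily cannot achieve what TG does.

CLAIM 12. *Let the tuples of an unbounded stream be independently positive with probability $p\in(0,1/\ell]$. Suppose an algorithm's first group is an ℓ-diverse prefix of $T<\infty$ buckets, and let $T_0$ be the corresponding length for GG. If the attacker's belief never exceeds $c/\ell$, then*
$$\Pr[T>t]\ge\frac{\gamma_{t+1}}{c}\,\Pr[T_0>t]\qquad\text{for all }t\ge1.$$

Consider a rule that, like RGG, reads from left to right and starts afresh after each group. All its groups are distributed like the first. To reach belief $1/\ell$, it must at least double the probability that a group exceeds $t$ buckets, for every $t\ge1$.

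Third, Theorem 6 concerns one tuple at a time, as does the definition of the attack in [4]. It cannot be strengthened to make all arrangements within a group equally likely while keeping Theorem 8.

CLAIM 13. *Let $K=2$ and $n\ge3$, with the uniform prior. If an algorithm has the same distribution of releases as CGG, then whenever it publishes a two-bucket group, both positives lie in the same bucket.*

## 6. CONCLUSIONS AND FUTURE WORK

For binary ℓ-diversity under random worlds, the factor $e$ is not the price of GG's group sizes. Once one group may wrap around, it can be removed with no change in the distribution of the release and no increase in the mean squared error of range counts.

Our proofs need a single count constraint with integer $\ell$. We do not know whether a similar result holds when several sensitive values are constrained separately, or for $t$-closeness. We give no guarantee against priors that distinguish members of one group, such as those used in the deFinetti attack [6]. It is also open whether Corollary 7 can be achieved with groups that are all arcs.

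# APPENDIX

## A. A BRIEF HISTORY OF DEFENSES AND TOOLS

The attack is due to Wong et al. [12] and Zhang et al. [15]. The defense in [12] alters sensitive values. Anatomy [13] is safe because it ignores the quasi-identifiers, so its groups have no locality.

Xiao et al. [14] and Jin et al. [5] give algorithms that use the quasi-identifiers and remain safe when the algorithm is known. They handle many sensitive values, which we do not, but they do not reproduce the output of a greedy method. For example, the Tailor algorithm of [14] splits a group only if it is $2\ell$-diverse. More recently, Cohen [3] used minimality to attack hierarchical $k$-anonymization.

GG resembles parking, or hashing with linear probing [7], with positives as cars and buckets as spaces. Nadeau [10] extended a circular argument of Pollak to show that all local two-sided parking rules have the same number of parking functions. Varin [11] and Marckert and Varin [9] proved related invariance results for the occupied blocks on a circle.

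Theorem 8 is a result of this kind. Its proof borrows the idea of factoring over blocks and then counting on a cycle. Such invariance does not control the input given the output, as the contrast between TG and CGG shows. Our contribution is a rule for which that conditional distribution has equal marginals in each group.

Factoring a path at its returns to zero is standard [1]. Lemma 4 is a discrete version of splitting an excursion at its jump across zero, as in [2]. Lemma 15 refines the exchange of adjacent buckets used for Theorem 8 of [4].

## B. EXAMPLE

Take $\ell=3$, $n=6$ and $K=3$. Suppose the release has one group of three buckets and three empty buckets. The table lists the contents of the large group that can lead to this release, and the probability that each algorithm produces it. "Coin" runs CGG in a secret random direction.

| $(k_1,k_2,k_3)$ | Number of tables | CGG | Coin | TG |
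|---|---|---|---|---|
| (3,0,0) | 1 | 1 | 1/2 | 1/3 |
| (0,3,0) | 1 | 0 | 0 | 1/3 |
| (0,0,3) | 1 | 0 | 1/2 | 1/3 |
| (2,1,0) | 9 | 1 | 1/2 | 1/2 |
| (0,1,2) | 9 | 0 | 1/2 | 1/2 |

Each algorithm has total weight $10=\beta_3$, so the release is equally likely under all three. The beliefs about tuples in the three buckets are:

- $(0.7,\,0.3,\,0)$ for CGG;
- $(0.35,\,0.3,\,0.35)$ for Coin;
- $(\frac13,\frac13,\frac13)$ for TG.

## C. DETAILED TECHNICAL MATERIAL

### C.1 Proof of Claim 2

Suppose GG leaves an unfinished group, of excess $d>0$. The completed groups have total excess $K-n-d\le-d$, so at least $d$ of them are single empty buckets. While the last group passes through a greedy word, its excess never falls below its value on entry, and it returns to that value at the end. The group therefore closes exactly at the $d$-th single empty bucket, and it is greedy. So CGG's release has the stated form.

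Now take any release of that form. Every suffix of one of its groups has excess at most zero, so every arc ending at a cut has excess at most zero. At any other boundary, the arc from the start of the current group has positive excess. The table thus determines the cuts. □

### C.2 Proof of Lemma 3

We use induction on the length $m$. Call a set of words *flat* if each tuple is positive in exactly a $1/\ell$ fraction of them. The set of all tight words of length $m$ is flat, since it consists of all ways to choose $m$ of the $m\ell$ tuples.

Cutting at the zeros of $S$ factors each tight word uniquely into primes. Classify the words by the sequence of lengths of their factors. A class with two or more factors is a Cartesian product of complete sets of shorter primes, so it is flat by induction. Removing these disjoint flat classes from a flat set leaves a flat set, which is the set of primes of length $m$. For $m=1$ nothing is removed. □

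### C.3 Proof of Lemma 4

Consider a word of length $m$ and a seed in its $i$-th bucket, so that $k_i=a+a'+1$.

The left arm consists of the first $i-1$ buckets exactly when their excess is $-a$ and every shorter run preceding the seed's bucket has larger excess. That is,
$$S_{i-1}=-a,\qquad S_t<0\quad(0<t<i).$$
In that case $S_i=a'$. The right arm then consists of the remaining buckets exactly when
$$S_t>0\quad(i\le t<m),\qquad S_m=0.$$
These conditions imply that the word is prime. They also determine the seed: $i$ is the first index $i\ge1$ with $S_i\ge0$, and $a=-S_{i-1}$.

Conversely, let the word be prime and define $i$ and $a$ in this way. If $i<m$ then $S_i>0$. Since $S$ cannot become negative without visiting zero, it stays positive until time $m$. Also $a\ge0$ and $k_i=S_i+a+1\ge a+1$. So bucket $i$ has an $(a+1)$-th positive, and that tuple satisfies the conditions. □

### C.4 Proof of Claim 5

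Every core is tight, so the live buckets always have total excess $K-n\le0$. Removing the seed's bucket leaves a line of live buckets with excess at most $-(a+a')$.

Read forward, this line reaches excess exactly $-a'$, because partial sums fall by at most one per step. This gives the right arm. The rest of the line has excess at most $-a$, so reading it backward gives a left arm disjoint from the right arm.

Suppose core $A$ is formed before core $A'$. Once $A$ is formed, its whole span is dead. That span therefore avoids both end buckets of $A'$, so it lies inside the span of $A'$ or is disjoint from it. The released groups are thus the maximal spans and the buckets that are still live at the end. The former are unions of cores, hence tight, and the latter are empty.

For the running time, keep the live buckets in a circular doubly linked list. Draw seeds from one random permutation of the positives, skipping dead ones. Each bucket enters at most one core, and a single final sweep over the endpoints of the spans finds the cuts. □

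### C.5 Proof of Theorem 6 and Corollary 7

A *history* with $K$ positives is a sequence $H=(A_1,\dots,A_r)$ of nonempty lists of buckets, with $K$ buckets in total. Each $A_j$ must be consecutive in the cycle that remains after deleting $A_1,\dots,A_{j-1}$.

A history records only positions. As in C.4, its spans are nested or disjoint, and they determine a release. Write $|A|$ for the number of buckets in a list, and put
$$K_j=|A_j|+\dots+|A_r|.$$

LEMMA 14. *On a table $x$ with $K$ positives, the probability that TG's sequence of cores is $H$ equals*
$$\prod_{j=1}^r\frac{\mathbf 1[x\text{ on }A_j\text{ is prime}]}{K_j}. \tag{4}$$

PROOF. Suppose the first $j-1$ cores are as in $H$. They are tight, so $K_j$ positives remain live. By Lemma 4, exactly one of these grows the list $A_j$ if its word is prime, and none does otherwise. After $r$ rounds no positive remains. □

Theorem 6 is trivial if $G$ is an empty bucket. Otherwise fix a history $H$ that gives $\mathcal D$, and let $A\subseteq G$ be the core containing tuple $i$. Condition on $H$ and on all values outside $A$.

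Every prime word on $A$ has $|A|$ positives, so by symmetry the prior gives the resulting tables equal weight. By (4) these tables also have equal likelihood, and all other words on $A$ have likelihood zero. The word on $A$ is therefore a uniform prime word, and Lemma 3 gives belief $1/\ell=f(G)$. Averaging over whatever the attacker has not learned proves the theorem.

This argument used only symmetry on $A$, so it also proves the privacy statement of Corollary 7.

Finally, suppose a core were cut into two ℓ-diverse parts. Both would have frequency exactly $1/\ell$. The prefix would then consist of whole buckets and be tight, contradicting primality. A single empty bucket is too small to be cut. □

### C.6 Proof of Theorem 8

Condition on $K$. Both algorithms produce only releases of the stated form. For CGG, (3) follows from Claim 2.

For TG, summing (4) over tables shows that history $H$ has probability $w(H)/\binom{n\ell}{K}$, where
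$$w(H)=\prod_j\frac{\pi_{|A_j|}}{K_j}=\prod_j\frac{\pi_{|A_j|}}{|A_j|}\cdot\prod_j\frac{|A_j|}{K_j}. \tag{5}$$

**Factoring over groups.** A *local history* of an arc is a sequence of nonempty lists that partition its buckets, subject to two conditions:

- each list is consecutive within the arc after the earlier lists are deleted;
- the last list contains both ends of the arc.

Define its weight by (5), computing the $K_j$ from its own lists. Let $\alpha_m$ be the total weight of the local histories of an arc of $m$ buckets. This depends only on $m$ and $\ell$.

The tight groups of a release are its maximal spans. Hence the histories giving $\mathcal D$ are exactly the interleavings of one local history for each tight group.

Fix these local histories. Give each list $A$ an independent exponential clock of rate $|A|$. The last product in (5) is the probability that the clocks ring in the order given by $H$. Its sum over all interleavings is the probability that, within every group, the clocks ring in the prescribed order. By independence, this is the product of the corresponding probabilities for the groups. The product $\prod_j\pi_{|A_j|}/|A_j|$ also factors over the groups and does not depend on the interleaving.

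Summing over the local histories gives
$$\Pr[\text{TG outputs }\mathcal D]=\binom{n\ell}{K}^{-1}\prod_i\alpha_{m_i}. \tag{6}$$

**Identifying the factors.** We show that $\alpha_m=\beta_m$ by induction on $m$. Run both algorithms with $n=K=m$. All groups are then tight, so a release is just a nonempty set of cuts. The probabilities sum to one for each algorithm, so
$$\sum_{\mathcal D}\prod_i\alpha_{m_i}=\binom{m\ell}{m}=\sum_{\mathcal D}\prod_i\beta_{m_i}.$$
A release with two or more cuts has all $m_i<m$, so by induction it contributes equally to both sides. There are no such releases when $m=1$. The remaining $m$ releases have one cut each, and they give $m\alpha_m=m\beta_m$.

Thus (6) equals (3). □

### C.7 Proofs of Claims 10–13

PROOF OF CLAIM 10. Let $U(c)$ be the maximum of zero and the excesses of all arcs ending at $c$. Define $V(c)$ in the same way for arcs starting at $c$.

Inside a tight group, $D(c)$ is the excess of an arc ending at $c$, and $-D(c)$ is the excess of an arc starting there. At a cut, $D(c)=0$. So TG always has $-V(c)\le D(c)\le U(c)$.

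For forward CGG, proper prefixes of a group have nonnegative excess, and arcs ending at a cut have nonpositive excess. The maximum defining $U(c)$ is therefore attained by starting at the most recent cut, so $D(c)=U(c)$. By reflection, backward CGG has $D(c)=-V(c)$. □

PROOF OF CLAIM 11. Let $c_j$ and $c_j^0$ be the positions at which the $j$-th groups of the algorithm and of GG end. Use the value $n+1$ if there is no such group, and put $c_0=c_0^0=0$.

Suppose $c_{j-1}=c_{j-1}^0$ almost surely. GG closes its next group at the first opportunity, so $c_j\ge c_j^0$ almost surely. The two variables have the same distribution, so they are equal almost surely. The claim follows by induction, since every table with $K$ positives has positive probability. □

PROOF OF CLAIM 12. Let $k_1$ count the positives in the first bucket. The attacker sees $T$, so the bound on beliefs gives $\mathsf E[k_1\mid T]\le c$. We always have $T\ge T_0$. Given $T_0=m\ge2$, the first $m$ buckets hold a uniform greedy word. By (2),
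$$c\Pr[T>t]\ \ge\ \mathsf E\bigl[k_1\mathbf 1[T>t]\bigr]\ \ge\ \mathsf E\bigl[k_1\mathbf 1[T_0>t]\bigr]\ \ge\ \gamma_{t+1}\Pr[T_0>t].\qquad\square$$

PROOF OF CLAIM 13. CGG publishes a two-bucket group exactly when the positives share a bucket. Otherwise all its groups are single buckets.

An algorithm with the same distribution produces only these two kinds of ℓ-diverse release. It must use the first kind whenever the positives share a bucket. Those tables already account for the whole probability of the first kind, so it cannot be used on any other table. □

## D. ANALYSIS OF RANGE QUERIES

### D.1 The Shape of a Greedy Group

We first show that a greedy group, averaged with its mirror image, is heaviest at its ends.

LEMMA 15. *Let $P_t$ be the sum of $k_t$ over all greedy words of length $m$. Then $P_t+P_{m+1-t}$ is a nondecreasing function of $|t-\frac{m+1}2|$.*

PROOF. Put $\Delta_t=P_t-P_{t+1}$. It suffices to show that $\Delta_t\ge\Delta_{m-t}$ for $1\le t<m/2$, so assume $m\ge3$.

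Exchanging buckets $t$ and $t+1$ changes only $S_t$, which becomes $S_{t-1}+k_{t+1}-1$. The exchange permutes the words that stay greedy, so their total contribution to $\Delta_t$ is zero. Hence $\Delta_t$ is the sum of $k_t-k_{t+1}$ over the greedy words with
$$S_{t-1}+k_{t+1}\le1.$$

For $2\le t\le m-1$, this condition means that $S_{t-1}=1$ and $k_{t+1}=0$. Split such a word in two:

- the first $t-1$ buckets followed by bucket $t+1$, with partial sums $S_1,\dots,S_{t-1},0$;
- bucket $t$ followed by buckets $t+2,\dots,m$, with partial sums $S_{t+1},\dots,S_m$.

Both words are greedy. Every pair of greedy words of lengths $t$ and $m-t$ arises exactly once, because the first must end in an empty bucket and the second must start with a nonempty one. Therefore
$$\Delta_t=\beta_t\,\beta_{m-t}\,\gamma_{m-t}\qquad(2\le t\le m-1). \tag{7}$$
For $2\le t<m/2$, (2) now gives
$$\Delta_t-\Delta_{m-t}=\beta_t\beta_{m-t}(\gamma_{m-t}-\gamma_t)\ge0.$$

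For $t=1$, the condition is $k_2\le1$. Since $k_1\ge2$, each such word contributes at least one. We obtain $\ell\beta_{m-1}$ such words by inserting a bucket with one positive after the first bucket of a greedy word of length $m-1$. So $\Delta_1\ge\ell\beta_{m-1}$, which equals $\Delta_{m-1}$ by (7) and $\beta_1=\ell$. □

### D.2 Overlap of a Range with Its Shifts

Index the buckets modulo $n$. Let $q_a$ be the fraction of bucket $a$ that lies in $Q$, and define
$$\rho(d)=\sum_a q_aq_{a+d}.$$
Note that $\rho(-d)=\rho(d)$.

LEMMA 16. *The sequence $\rho(1),\dots,\rho(n-1)$ is convex.*

PROOF. Let $\rho_0(d)$ be the same sum taken without wrap-around. Then $\rho(d)=\rho_0(d)+\rho_0(n-d)$ for $1\le d\le n-1$. It suffices to show that $\rho_0$ is convex on $d\ge1$.

If $Q$ meets at most one bucket, then $\rho_0$ vanishes there. Otherwise the nonzero entries of $q$ form a list $u,1,\dots,1,v$ of some length $L\ge2$, with $u,v\in(0,1]$. Then
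$$\rho_0(d)=\begin{cases}u+v+L-2-d,&1\le d\le L-2,\\ uv,&d=L-1,\\ 0,&d\ge L.\end{cases}$$
Its successive decrements form a final segment of the sequence $1,\dots,1,\ u+v-uv,\ uv,\ 0,0,\dots$, which is nonincreasing. □

### D.3 Proof of Theorem 9

For either algorithm,
$$\mathsf E[(Y-\hat Y)^2]=\mathsf E[Y^2]-\mathsf E[\hat Y^2]-2\,\mathsf E[\hat Y(Y-\hat Y)].$$
The first term does not depend on the algorithm. The second is the same for both, by Theorem 8. For TG the third vanishes, because Theorem 6 gives $\mathsf E[Y\mid\mathcal D]=\hat Y$. It remains to prove that
$$C:=\mathsf E_{\rm CGG}[\hat Y(Y-\hat Y)]\le0.$$

Let $Z$ be the set of buckets released as single empty buckets, so that $\hat Y=\sum_{a\notin Z}q_a$. Put $g(b)=0$ for $b\in Z$. If $b$ is the $t$-th bucket of a tight group of length $m$, put
$$g(b)=g_m(t):=P_t/\beta_m-1.$$
The values of $g$ sum to zero over each group.

Given $\mathcal D$, each tight group holds a uniform greedy word, and tuples in the same bucket are equally likely to be positive. Hence
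$$\mathsf E[Y-\hat Y\mid\mathcal D]=\sum_b q_b\,g(b).$$

By (3), the distribution of $\mathcal D$ is invariant under rotations of the cycle. Averaging over the $n$ rotations gives
$$C=\frac1n\,\mathsf E\sum_{a\notin Z}\sum_b\rho(b-a)g(b)=-\frac1n\,\mathsf E\sum_{a\in Z}\sum_b\rho(b-a)g(b). \tag{8}$$
The second equality holds because the sum of $\rho(b-a)$ over all $a$ does not depend on $b$, while $\sum_b g(b)=0$.

The distribution of $\mathcal D$ is also invariant under reflection, and $\rho$ is even. We may therefore replace $g_m(t)$ in (8) by
$$h_m(t)=\tfrac12\bigl(g_m(t)+g_m(m+1-t)\bigr).$$

Fix $a\in Z$ and a tight group. Its buckets are $a+\delta+1,\dots,a+\delta+m$ for some $\delta\ge0$ with $\delta+m\le n-1$. Since $h_m$ is symmetric, this pair contributes
$$\sum_{t=1}^m h_m(t)\,\bar\rho(t),\qquad \bar\rho(t)=\tfrac12\bigl(\rho(\delta+t)+\rho(\delta+m+1-t)\bigr),$$
to the last double sum in (8).

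By Lemmas 15 and 16, both $h_m$ and $\bar\rho$ are nondecreasing functions of $|t-\frac{m+1}2|$. Chebyshev's sum inequality gives
$$\sum_t h_m(t)\,\bar\rho(t)\ \ge\ \frac1m\Bigl(\sum_t h_m(t)\Bigr)\Bigl(\sum_t\bar\rho(t)\Bigr)=0.$$
Every contribution is nonnegative, so $C\le0$. □
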